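# Exposing the minimal cone: bounds from the algebraic degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the convex program

$$\text{(P)}\qquad \inf\{p(x): g(x)\in -S,\ x\in\Omega\},$$

where $S$ is a closed convex semialgebraic cone in a finite dimensional space. The minimal cone of (P) need not be exposed, but it is reached by passing repeatedly to a minimal exposed face. We bound the number $k$ of passes independently of the dimension. If the relative boundary of $S$ lies in a hypersurface of degree $D$ in its span, then $k\le\max\{1,\lfloor D/2\rfloor\}$, and this is best possible for every $D$. If $S$ has a quantifier-free description by any number of polynomials of degree at most $d$, where $d\ge3$, then $k\le d-1$, while $k=\lfloor d/2\rfloor+1$ occurs.

*2020 Mathematics subject classification:* 90C25, 52A20, 14P10.

## 1. Introduction

Borwein and Wolkowicz (1981) showed that the optimality conditions of Massam (1979) must be based on the minimal cone of (P) in place of its minimal exposed cone. They gave a formula for the latter, and an example in which the two differ. Applying their formula repeatedly recovers the minimal cone. We ask how far their example can be strengthened: how complicated must a closed semialgebraic cone be if $k$ repetitions are needed?

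In section two we fix notation and define two notions of degree. In section three we prove two lower bounds. When $k\ge2$, the boundary of the cone has degree at least $2k$ (Corollary 3.1). This is attained by a family of cones which begins with the example of Borwein and Wolkowicz, and it follows from a sharp inequality for arbitrary chains of faces (Theorem 3.1). When $k\ge3$, some single irreducible piece of the boundary has degree at least $k+1$ (Theorem 3.2). This second bound is sharp to within a factor of two. Earlier work is discussed in Remarks 3.1–3.3.

## 2. Preliminaries

In (P), $S$ is a convex cone in a finite dimensional space $Y$, $\Omega$ is convex, $p$ is convex and $g$ is $S$-convex. We suppose that the feasible set $A$ is non-empty. The dual of a cone $K$ is written $K^+$. A face of $K$ is *exposed* if it equals $\{y\in K:\lambda y=0\}$ for some $\lambda\in K^+$.

The *minimal cone* $S^f$ is the smallest face of $S$ containing $-g(A)$, and the *minimal exposed cone* $S^{ef}$ is the smallest exposed face containing it. Propositions 3.3 and 3.1 of Borwein and Wolkowicz (1981) state that

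$$S^{ef}=(g(A)+S)^{+\perp}\cap S \tag{2.1}$$

and that every face $K$ of $S$ satisfies

$$S\cap\operatorname{span}K=K. \tag{2.2}$$

Every face $K$ is the minimal cone of a linear constraint: take $g(x)=-xv$ on $\mathbb R$, with $v\in\operatorname{ri}K$.

Unless stated otherwise, $S$ is closed, pointed and non-zero, and $Y=\operatorname{span}S$. A *form* is a non-zero homogeneous polynomial. The *degree* $\deg S$ is the least degree of a form $q$ which vanishes on the boundary of $S$. This is the degree of the algebraic boundary, as in Sinn (2015). The *piecewise degree* $\operatorname{pdeg}S$ is the least $d$ for which such a $q$ can be chosen as a product of forms of degree at most $d$.

If $q$ exists then $S$ is semialgebraic, being the closure of a union of components of $\{q\ne0\}$. Conversely, let $S$ be described by a Boolean combination of polynomial inequalities of degree at most $d$. The product of the non-zero polynomials involved vanishes on the boundary. So does the product of their leading forms, since the boundary is a cone. Thus $\operatorname{pdeg}S\le d$.

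Let $K$ be a non-zero closed pointed convex cone and let $v\in\operatorname{ri}K$. Working in $\operatorname{span}K$, the set $\Lambda=\{\lambda\in K^+:\lambda v=1\}$ is compact, and

$$\varphi(y)=\min\{t:y+tv\in K\}=\max\{-\lambda y:\lambda\in\Lambda\} \tag{2.3}$$

is sublinear and Lipschitz. The point $y+\varphi(y)v$ lies on the relative boundary of $K$. At a relative boundary point $y$ we have $\varphi(y)=0$, and the directional derivative is

$$\varphi'(y;z)=\max\{-\lambda z:\lambda\in\Lambda,\ \lambda y=0\}; \tag{2.4}$$

see Rockafellar (1970), Section 23.

A semialgebraic function of small $\tau>0$ is given by a convergent Puiseux series. The *order*, $\operatorname{ord}$, of a non-zero series is its least exponent. The complex Puiseux series form an algebraically closed field. If $b$ is the least common denominator of the exponents of a series, then multiplying $\tau^{1/b}$ by the $b$th roots of unity gives $b$ distinct *conjugate* series. For these facts see Walker (1950) and Bochnak, Coste and Roy (1998).

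## 3. Depth and degree

DEFINITION 3.1. Let $K$ be a face of $S$. Put $S_0=S$, and let $S_{i+1}$ be the smallest exposed face of $S_i$ containing $K$. The *depth* of $K$ is the least $k$ with $S_k=K$.

The depth is finite, since each proper face lies in a proper exposed face. For $K=S^f$ we have $S_1=S^{ef}$, and the depth counts the applications of (2.1) needed to reach $S^f$.

REMARK 3.1. (i) Iterated exposed faces are the poonems of Grünbaum (1967). Wang and Wolkowicz (2022) call the depth the singularity degree of the face. The general bounds known to us are in terms of the dimension, the longest chain of faces (Waki and Muramatsu (2013)), or the distance to polyhedrality (Lourenço, Muramatsu and Tsuchiya (2018)). All three quantities are unbounded on cones of piecewise degree two, as products of ice-cream cones show.

(ii) Pointedness is no restriction in bounds on the depth. A closed cone which is not a subspace is the sum of its lineality space and its section by any complementary subspace. This pointed section has the same depths. If the subspace passes through an interior point where $q\neq0$, then the restriction of $q$ is a form vanishing on the boundary of the section.

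EXAMPLE 3.1. Let $P_k$ be the cone of polynomials $a_0+a_1s+\dots+a_ks^k$ which are non-negative for $s\ge0$. Let $k\ge1$. A boundary point has $a_0a_k=0$ or a multiple positive root. The discriminant has degree $2k-2$, so

$$\deg P_k\le 2k,\qquad \operatorname{pdeg}P_k\le\max\{1,2k-2\}. \tag{3.1}$$

The ray through $s^k$ has depth $k$. To see this, let $\lambda\in P_j^+$ vanish at $s^j$, where $j\ge1$. For $0<i<j$ and $\varepsilon>0$,

$$\varepsilon-s^i+Ms^j\in P_j\quad\text{for large }M. \tag{3.2}$$

Hence $0\le\lambda(s^i)\le\varepsilon\lambda(1)$, and $\lambda$ is a multiple of evaluation at $0$. The smallest exposed face of $P_j$ containing $s^j$ is therefore $sP_{j-1}$. By induction, $S_i=s^iP_{k-i}$.

Example 3.1 of Borwein and Wolkowicz (1981) is the cone generated by $\{2xy\ge z^2,\ x+y\ge0\}$ and $(1,0,1)$. The linear isomorphism

$$(x,y,z)\mapsto xs^2+zs(1-s)+\tfrac12y(1-s)^2$$

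carries it onto $P_2$. The cones $P_k$ are classical. What we show is that they are extremal.

DEFINITION 3.2. Let

$$S=K_0\supsetneq K_1\supsetneq\dots\supsetneq K_\ell=\{0\} \tag{3.3}$$

be a chain of faces. An index $i$ with $1\le i\le\ell-2$ is *tangential* if every exposed face of $K_{i-1}$ which contains $K_{i+1}$ also contains $K_i$.

THEOREM 3.1. (a) *Let $S$ be a closed pointed convex semialgebraic cone, and let $H$ be the set of tangential indices of a chain* (3.3). *Then*

$$\ell+|H|\le\deg S. \tag{3.4}$$

(b) *For every $\ell\ge1$ and $H\subset\{1,\dots,\ell-2\}$, some such cone in $\mathbb R^\ell$ has degree $\ell+|H|$ and a chain* (3.3) *whose set of tangential indices is $H$.*

PROOF. (a) Let $q$ be a form vanishing on the boundary of $S$. For $i<\ell$ choose $v_i\in\operatorname{ri}K_i$, with $q(v_0)\ne0$. These vectors are independent by (2.2). Let $t_0,\dots,t_{\ell-1}$ be the corresponding coordinates on their span, and put

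$$W_i=\operatorname{span}\{v_i,\dots,v_{\ell-1}\},\qquad T_i=S\cap W_i=K_i\cap W_i.$$

The interior of $T_i$ in $W_i$ is $W_i\cap\operatorname{ri}K_i$. It contains $v_i$ and, by (2.2), misses $W_{i+1}$. Hence $t_i\ge0$ on $T_i$, and $T_{i+1}$ lies in the boundary of $T_i$. Let $\varphi_i$ be the function (2.3) for $K_i$ and $v_i$. It vanishes on $T_{i+1}$ and is positive on $W_{i+1}\setminus T_{i+1}$.

Starting from $q_0=q|_{W_0}$, define forms $q_i$ and $f_i$ on $W_i$, for $i<\ell$, by

$$q_i=t_i^{\nu_i}f_i,\qquad t_i\nmid f_i,\qquad q_{i+1}=f_i|_{W_{i+1}}.$$

Then $\sum\nu_i\le\deg q$.

We claim that $q_i$ vanishes on the boundary of $T_i$. This is clear for $i=0$. If it holds for $i$, then

$$f_i(y+\varphi_i(y)v_i)=0\qquad\text{for }y\in W_{i+1}\setminus T_{i+1}, \tag{3.5}$$

because $t_i>0$ at these boundary points. Letting $y$ tend to a boundary point of $T_{i+1}$ gives the claim for $i+1$. In particular $q_i$ vanishes on $T_{i+1}$, hence on $W_{i+1}$. So $\nu_i\ge1$ for each $i<\ell$.

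Now let $i$ be tangential, and let $w\in W_{i+1}\cap\operatorname{ri}K_{i+1}$. Every functional in $K_{i-1}^+$ which vanishes at $w$ also vanishes at $v_i$. By (2.4),

$$\varphi_{i-1}(w-\varepsilon v_i)=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$

Since $w-\varepsilon v_i\notin T_i$, equation (3.5) for the index $i-1$ yields $q_i(w-\varepsilon v_i)=o(\varepsilon)$. This holds for all $w$ in an open subset of $W_{i+1}$, so $\nu_i\ge2$. Summing over $i$ gives (3.4).

(b) Use coordinates $x_0,\dots,x_{\ell-1}$, with unit vectors $e_i$. Split $\{0,\dots,\ell-2\}$ into blocks of consecutive integers, starting a new block at each index outside $H$. There are $\ell-1-|H|$ blocks. Define $S$ by $x_{\ell-1}\ge0$ together with

$$(x_m,\dots,x_{m+j-1},x_{\ell-1})\in P_j\qquad\text{for each block }\{m,\dots,m+j-1\}.$$

This cone is closed and pointed, and contains the non-negative orthant. Its boundary is covered by the hyperplane $x_{\ell-1}=0$ and, for each block, by $x_m=0$ and a discriminant. Thus

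$$\deg S\le1+\sum_{\text{blocks}}(2j-1)=\ell+|H|.$$

Let $K_i$ consist of the points of $S$ with $x_0=\dots=x_{i-1}=0$. Since $x_i\ge0$ on $K_i$, these sets form a chain (3.3).

If $i\in H$, then $i-1$ and $i$ belong to one block. By (3.2), $\varepsilon e_{i-1}-e_i+Me_{\ell-1}\in K_{i-1}$ for each $\varepsilon>0$ and large $M$. A functional in $K_{i-1}^+$ which vanishes on $K_{i+1}$ therefore vanishes at $e_i$, and so on $K_i$. Thus $i$ is tangential. By (a), no other index is tangential and the degree equals $\ell+|H|$. ∎

COROLLARY 3.1. *Among closed convex cones of degree at most $D$, the greatest depth of a face is $\max\{1,\lfloor D/2\rfloor\}$. In particular $S^f=S^{ef}$ for every feasible program* (P) *when $S$ is closed and $\deg S\le3$.*

PROOF. Let $K$ have depth $k\ge2$. Then $K\ne\{0\}$, as $\{0\}$ is exposed. The chain $S_0,\dots,S_k,\{0\}$ has $\ell=k+1$, and the indices $1,\dots,k-1$ are tangential. Hence $2k\le D$. The bound is attained by Example 3.1, or by a half-line when $D=1$. ∎

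REMARK 3.2. (i) Renegar (2006) proved that hyperbolicity cones are facially exposed and that the multiplicity of the hyperbolic polynomial increases on passing to a smaller face. This bounds $\ell$ by the degree for such cones; see Saunderson (2020). Theorem 3.1 shows that this bound needs no hyperbolicity. Any facial reduction procedure for (P) which passes to a proper face at each step therefore stops within $\deg S$ steps.

(ii) Theorem 1.4 of Saunderson (2020) implies that the positive semidefinite cone of order $n$ is not a linear image of a linear section of a finite product of proper cones whose chains (3.3) all have $\ell<n$. By (3.4), this covers all proper factors of degree less than $n$.

We turn to the piecewise degree. The orthant shows that it does not bound the lengths of chains, so a different argument is needed. We shall follow a supporting functional along a plane arc in the boundary. Depth forces its coordinates to have many different orders, while the degree of one piece limits the orders available.

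Let $\operatorname{pdeg}S\le d$. Take a form $q$ vanishing on the boundary which is a product of distinct irreducible forms of degree at most $d$. Let $K$ have depth $k\ge2$. Choose $v_i\in\operatorname{ri}S_i$ for $0\le i\le k$, with $q(v_0)\ne0$, and let $\varphi$ be the function (2.3) for $S$ and $v_0$. For $\tau>0$ put

$$h(\tau)=\varphi(v_k-\tau v_{k-1}),\qquad y(\tau)=v_k-\tau v_{k-1}+h(\tau)v_0.$$

The point $y(\tau)$ lies on the boundary of $S$. Since $K$ is a face and $v_{k-1}\notin K$, we have $v_k-\tau v_{k-1}\notin S$. So $h(\tau)>0$. Also $h(\tau)=O(\tau)$, so $\alpha=\operatorname{ord}h$ is at least one.

LEMMA 3.1. *Suppose that for small $\tau>0$*

$$\lambda(\tau)\in S^+,\qquad\lambda(\tau)v_0=1,\qquad\lambda(\tau)y(\tau)=0, \tag{3.6}$$

*and write $\lambda_i=\lambda(\tau)v_i$. Then $\lambda_i>0$ for $i<k$, and*

$$\lambda_{k-1}\ge h(\tau)/\tau,\qquad \lim_{\tau\downarrow0}\lambda_{i+1}/\lambda_i=0\quad(0\le i\le k-2).$$

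PROOF. The last equation in (3.6) reads $\lambda_k+h=\tau\lambda_{k-1}$. Thus $\lambda_{k-1}\ge h/\tau>0$ and $\lambda_k\le\tau\lambda_{k-1}$.

Let $i<k$. As $v_{k-1}\in S_i$, the functional $\lambda(\tau)$ does not vanish on $S_i$, and so $\lambda_i>0$. The restriction of $\lambda(\tau)/\lambda_i$ to $\operatorname{span}S_i$ lies in the compact set $\Lambda$ belonging to $S_i$ and $v_i$. Hence

$$\lambda_k/\lambda_i\le\tau\lambda_{k-1}/\lambda_i\to0.$$

Every cluster point of these restrictions therefore exposes a face of $S_i$ containing $K$. It must vanish on $S_{i+1}$, and in particular at $v_{i+1}$. ∎

If the arc were smooth on the hypersurface $q=0$, we could take for $\lambda$ the normalized gradient of $q$. The next lemma allows for singularities along the arc. They may enlarge the denominators of the orders, but they raise the degree in proportion.

LEMMA 3.2. *There are a positive integer $N$ with $N\alpha\le d$, and a solution $\lambda(\tau)$ of* (3.6), *such that $\lambda_0,\dots,\lambda_{k-1}$ are convergent Puiseux series with orders in $N^{-1}\mathbb Z$.*

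PROOF. Let $b$ be the least common denominator of the exponents of $h$, and let $E$ be the field of real convergent Laurent series in $\tau^{1/b}$. Identities over $E$ may be evaluated at all small $\tau>0$.

For each irreducible factor $f$ of $q$, let $f^*\in E[z]$ be the lowest non-zero homogeneous part of $f(y(\tau)+z)$, and let $m_f$ be its degree. Put $q^*=\prod f^*$, and let $r$ be the product of the distinct irreducible factors of $q^*$ in $E[z]$.

Write $\psi_\tau(z)=\varphi'(y(\tau);z)$. We have

$$q\big(y(\tau)+\varepsilon z+\varphi(y(\tau)+\varepsilon z)v_0\big)=0.$$

Divide by $\varepsilon^{\deg q^*}$ and let $\varepsilon\downarrow0$. Since $q^*$ divides a power of $r$, we obtain, for small $\tau$,

$$r(z+\psi_\tau(z)v_0)=0\qquad\text{for all }z\in Y. \tag{3.7}$$

As $r$ is square-free, the leading coefficient and the discriminant of $r(z+tv_0)$ with respect to $t$ are non-zero polynomials in $z$ over $E$. Choose a real vector $\xi\in Y$ at which neither vanishes, and put

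$$\theta(\tau)=\psi_\tau(\xi),\qquad w=\xi+\theta v_0.$$

The function $\theta$ is semialgebraic. By (3.7) its Puiseux series is a root of $r(\xi+tv_0)$, necessarily simple. Thus $r'(w)v_0\ne0$ for small $\tau$.

By (3.7) and the implicit function theorem, the continuous function $\psi_\tau$ is differentiable at $\xi$, with derivative $-\lambda(\tau)$, where

$$\lambda(\tau)=\frac{r'(w)}{r'(w)v_0}. \tag{3.8}$$

The derivative of the maximum (2.4) is one of the functionals over which the maximum is taken. Hence (3.6) holds. By (3.8), each $\lambda_i$ lies in the field $E(\theta)$.

Call a factor $f$ *active* if $f^*(w)=0$ as a Puiseux series. Since $q^*(w)=0$, there is an active factor $f$. The polynomial $f^*(\xi+tv_0)$ is non-zero, because it divides a power of $r(\xi+tv_0)$. Therefore $[E(\theta):E]\le m_f$. Series whose orders are distinct modulo $b^{-1}\mathbb Z$ are linearly independent over $E$. So the orders of the non-zero elements of $E(\theta)$ form a group $N^{-1}\mathbb Z$ with

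$$N\le m_fb. \tag{3.9}$$

It remains to bound $m_fb$. The real polynomial

$$F(\tau,t)=f(v_k-\tau v_{k-1}+tv_0)$$

has total degree at most $d$. Its leading coefficient in $t$ is the non-zero constant $f(v_0)$, so its non-zero roots in $t$ have non-negative order. Since $F(\tau,h+t)=f(y(\tau)+tv_0)$, the root $h$ has multiplicity at least $m_f$. The same holds for each of its $b$ conjugates, all of which have order $\alpha$.

Let $t^j$ be the highest power of $t$ dividing $F$. The coefficient of $t^j$ is a non-zero polynomial in $\tau$ of degree at most $d-j$. It is also $\pm f(v_0)$ times the product of the non-zero roots $\rho$, counted with multiplicity. Hence, for every active $f$,

$$m_fb\alpha\le\sum_{\rho\ne0}\operatorname{ord}\rho\le d-j. \tag{3.10}$$

Together with (3.9) this gives $N\alpha\le d$. ∎

THEOREM 3.2. *Let $\Delta(d)$ be the supremum of the depths of faces of closed convex cones of piecewise degree at most $d$, in all finite dimensions. Then $\Delta(1)=1$, $\Delta(2)=2$, and*

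$$\lfloor d/2\rfloor+1\le\Delta(d)\le d-1\qquad\text{for }d\ge3. \tag{3.11}$$

*In particular $\Delta(3)=2$ and $\Delta(4)=3$.*

PROOF. The lower bounds follow from (3.1). Let a face have depth $k\ge2$. Lemmas 3.1 and 3.2 give

$$0=\operatorname{ord}\lambda_0<\operatorname{ord}\lambda_1<\dots<\operatorname{ord}\lambda_{k-1}\le\alpha-1,$$

with all these orders in $N^{-1}\mathbb Z$. Therefore

$$k-1\le N(\alpha-1)\le d-N,$$

and so $k\le d$.

Suppose now that $k=d\ge3$. Then $N=1$, $\alpha=d$ and $\operatorname{ord}\lambda_i=i$ for $i<k$. We keep the notation of the preceding proof.

For every active $f$, (3.10) forces $m_f=b=1$ and $j=0$. It also shows that $h$ is a simple root of $F$ and that all other roots have order zero. Thus $f(v_k)=0$ and $f'(v_k)v_0\ne0$. For $u$ near $v_k$, the equation $f(u+tv_0)=0$ has a unique small solution $t=G_f(u)$, which is analytic in $u$.

The form $f^*=f'(y(\tau))$ is a linear factor of $r$ vanishing at $w$. So (3.8) gives $\lambda(\tau)=-G_f'(y(\tau))$, and

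$$\lambda_i=-G_f'(v_k)v_i+\tau\,G_f''(v_k)(v_{k-1},v_i)+O(\tau^2). \tag{3.12}$$

We claim that $G_f''(v_k)$ is positive semidefinite for some active $f$. Since $q$ is square-free, the points $u$ for which $q(u+tv_0)$ has only simple roots are dense. For fixed small $\tau$, choose such points

$$u_n=y(\tau)+\varepsilon_n\xi_n,\qquad\varepsilon_n\downarrow0,\quad\xi_n\to\xi.$$

For all $u$ near $u_n$, the boundary point $u+\varphi(u)v_0$ is a zero of one and the same factor $f$. Passing to a subsequence, we may take $f$ independent of $n$. As $\varphi$ is Lipschitz, $\varphi(u_n)/\varepsilon_n\to\theta(\tau)$. Dividing $f(u_n+\varphi(u_n)v_0)=0$ by $\varepsilon_n^{m_f}$ and taking limits shows that $f^*(w)$ vanishes at this $\tau$.

Some factor $f$ arises in this way for a sequence of values of $\tau$ tending to zero, and it is therefore active. For small $\tau$ in this sequence and large $n$, the function $G_f$ agrees near $u_n$ with the convex function $\varphi$. Hence $G_f''(u_n)$ is positive semidefinite. Letting $n\to\infty$ and then $\tau\to0$ proves the claim.

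Since $\operatorname{ord}\lambda_{k-1}\ge2$, (3.12) gives $G_f''(v_k)(v_{k-1},v_{k-1})=0$. Semidefiniteness then gives $G_f''(v_k)(v_{k-1},v_1)=0$. By (3.12), this contradicts $\operatorname{ord}\lambda_1=1$. ∎

REMARK 3.3. (i) Borwein and Wolkowicz allow cones which are not closed, but closedness is essential here. The lexicographic cone in $\mathbb R^n$ is described by linear inequalities, and its face $\{0\}$ has depth $n$.

(ii) Let $C$ be a finite dimensional convex cone and $M$ a linear map. Corollary 3.8 of Wang and Wolkowicz (2022) identifies the singularity degree of a feasible system $Mx=c$, $x\in C$, with the depth of the smallest face of $M(C)$ containing $c$. Here the singularity degree is the least number of facial reduction steps. Suppose that $M(C)$ is closed and semialgebraic, and that some right-hand side has singularity degree $k\ge3$. By Theorem 3.2, every quantifier-free description of the feasible right-hand sides then uses a polynomial of degree at least $k+1$, however many polynomials it uses.

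(iii) For $d\ge5$ we have not determined $\Delta(d)$ exactly. In particular we do not know whether the cones $P_k$, which are extremal for the degree, are always extremal for the piecewise degree.
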